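# Learning Per-Coordinate Step Sizes under Changing Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Adagrad and RMSProp are often explained as tracking the diagonal of a Hessian that changes during training. We study when such tracking is possible. Call a convex function $\kappa$-separable if its curvature agrees, up to a factor $\kappa$, with that of an unknown separable convex function, which need be neither smooth nor strongly convex. We give a randomized method that minimizes every such Lipschitz function with $\kappa^2\,\mathrm{polylog}(\kappa d/\epsilon)$ gradients. We prove that $\tilde\Omega(\kappa^{3/2})$ gradients are necessary, whereas mirror descent with a known reference function needs about $\kappa$. We also show that a Hessian that is nearly diagonal at every point is not enough. Even if it is always within a factor $1.01$ of its own diagonal, every algorithm needs a number of queries polynomial in the ordinary condition number. As this factor grows, the exponent tends to $1/2$, which Nesterov's non-adaptive method already attains.

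## 1. Introduction

Adagrad (Duchi et al., 2011), RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) give each coordinate its own step size. Mukkamala & Hein (2017) considered strong convexity with one constant per coordinate and proved logarithmic regret for two variants of these methods. Their step-size condition involves the smallest of the constants, and their bounds are sums over all $d$ coordinates. This leaves open whether the curvature of each coordinate can actually be learned, although that is the usual explanation for the success of RMSProp (see also Dauphin et al., 2015).

Later work compares with the best *fixed* diagonal preconditioner, whose condition number is denoted $\kappa_*$. Kunstner et al. (2023) need $O(\sqrt d\,\kappa_*\log(1/\epsilon))$ steps and $\tilde O(d)$ backtracks. Gao et al. (2024) reach $O(\kappa_*\log(1/\epsilon))$ asymptotically. Jambulapati et al. (2023) obtain nearly dimension-free bounds for quadratics, and Tyurin et al. (2026) also treat an unknown fixed diagonal metric. But RMSProp forgets old gradients precisely because curvature changes, and $\kappa_*$ is already infinite for $\|x\|^2+\|x\|_1$. Relative smoothness (Bauschke et al., 2017; Lu et al., 2018) covers changing curvature, provided that the user supplies its shape as a mirror map.

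We ask whether changing per-coordinate curvature can be learned from gradients alone. The answer depends on how it changes.

- If the curvature of each coordinate is, up to a factor $\kappa$, an arbitrary function of *that coordinate*, then it can be learned. The method Grid-MD needs $\tilde O(\kappa^2)$ gradients, with polylogarithmic dependence on the dimension and the accuracy (Theorem 3.1). The general-purpose methods for this class need either $\mathrm{poly}(1/\epsilon)$ subgradient steps or about $d\log(1/\epsilon)$ cutting planes.
- If it may also depend on the *other coordinates*, then it cannot. For condition number $\chi$ and Hessians that are diagonal up to a fixed factor $\kappa>1$, every algorithm needs $\Omega(\chi^{\alpha/2})$ queries, where $\alpha=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Theorem 4.1).
- In the first case, learning the curvature is polynomially more expensive than knowing it (Theorem 4.2).

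All results concern a fixed convex objective with exact gradients. We do not prove new adversarial regret bounds, and the optimal exponent of $\kappa$ in the first case remains between $3/2$ and $2$.

## 2. Problem Statement

### 2.1. Notation and Technical Statements

We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. The norm $\|\cdot\|$ is Euclidean, and $|I|$ is the length of an interval $I$. If $f$ is differentiable at $x$, its Bregman divergence is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

The second derivative of a convex function $h_i$ of one variable is a nonnegative measure $\nu_i$. With integrals taken over the segment between $x$ and $y$,
$$D_{h_i}(y,x)=\int|y-s|\,d\nu_i(s),$$
$$J_i(x,y):=h_i(x)+h_i(y)-2h_i\big(\tfrac{x+y}2\big)=\int\min(|s-x|,|s-y|)\,d\nu_i(s).$$

We use the Efron–Stein inequality (Boucheron et al., 2013). For a function $\Phi$ of independent variables it states that $\operatorname{Var}\Phi\le\sum_j\mathbb E\operatorname{Var}_j\Phi$, where $\operatorname{Var}_j$ is the variance in the $j$-th variable alone.

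**Lemma 2.1.** If $0\preceq H\preceq D$ and $D\succ0$ is diagonal, then $\sum_jH_{ij}^2/D_{jj}\le H_{ii}$.

**Proof:** The matrix $P=D^{-1/2}HD^{-1/2}$ satisfies $P^2\preceq P$, so $HD^{-1}H\preceq H$. Compare diagonal entries. □

### 2.2. Problem Statement

We minimize a convex function $f$ on a box, rescaled to $C=[0,1]^d$. We write $u$ for a minimizer and $\Delta(x)=f(x)-f(u)$.

**Definition 2.1.** The function $f$ is **$\kappa$-separable** if there are convex $h_1,\dots,h_d$ such that, with $h(x)=\sum_ih_i(x_i)$, both $f-h/\kappa$ and $h-f$ are convex.

A twice differentiable $f$ is **pointwise $\kappa$-diagonal** if for every $x$ there is a diagonal $D(x)\succeq 0$ with $D(x)/\kappa\preceq\nabla^2f(x)\preceq D(x)$.

For smooth functions, the first notion is the special case of the second in which $D_{ii}(x)$ depends only on $x_i$. In Section 3 we assume:

- **A1:** $|f(x)-f(y)|\le G\|x-y\|_1$ on $C$.
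- **A2:** $f$ is $\kappa$-separable.

The algorithm knows $G$ and $\kappa$, but nothing about $h$.

A smooth strongly convex function satisfies A2 with $\kappa=\kappa_*$. Adding any separable convex function, such as an unknown weighted $\ell_1$ penalty, does not increase $\kappa$. A different example is the regularized Poisson likelihood
$$\sum_j\big(\langle a_j,x\rangle-b_j\log\langle a_j,x\rangle\big)-\mu\sum_i\log x_i$$
with nonnegative data. It satisfies A2 with $\kappa=1+\|b\|_1/\mu$ on every box in the open positive orthant (Bauschke et al., 2017).

Under A2, $f$ is differentiable wherever $h$ is, because $h=f+(h-f)$ is a sum of convex functions. Moreover,
$$\tfrac1\kappa D_h\le D_f\le D_h,\qquad \sum_iJ_i(x_i,y_i)\le\kappa\big(\Delta(x)+\Delta(y)\big).\tag{1}$$
The last bound follows from midpoint convexity of $f-h/\kappa$ and from $f(\frac{x+y}2)\ge f(u)$.

### 2.3. Mirror descent for known curvature

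The following result is our benchmark.

**Theorem 2.1** (Lu et al., 2018). Let A2 hold with a known differentiable $h$. The iteration $x_{t+1}=\arg\min_{y\in C}\langle\nabla f(x_t),y\rangle+D_h(y,x_t)$ satisfies $\Delta(x_T)\le(1-1/\kappa)^TD_h(u,x_0)$ for $T\ge1$.

## 3. Mirror Descent on a Learned Grid (Grid-MD)

Each $h_i$ is an arbitrary convex function, so we cannot hope to learn it everywhere. Instead we learn a piecewise quadratic substitute whose error at $y$ is a small multiple of $J_i(z_i,y)$, where $z$ is the current solution. By (1), these errors add up to a small fraction of the optimality gap, whatever the dimension. We run mirror descent with the substitute and then repeat from the improved solution.

**Preparation.** Divide $f$, $h$ and $\epsilon$ by $G$, so that $G=1$, and assume $\epsilon\le1$. Put $\beta=\epsilon/(4d)$, draw $\xi$ uniformly from $(0,\beta)$, and restrict $f$ to $[\xi,\xi+1-\beta]^d$. This raises the minimum by at most $\epsilon/4$. Rescale this box to $C$.

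Now $f$ and $h$ are defined in a neighborhood of $C$. Each $h_i$ has at most countably many kinks, so almost surely it is differentiable at all dyadic rationals. By A1 and A2, $\nu_i([0,1])\le2\kappa$. Set
$$n=\Big\lceil\log_2\frac{256\kappa^2d}{\epsilon}\Big\rceil,\quad \gamma=16\kappa^22^{-n},\quad M=\lceil32\kappa\rceil,\quad \lambda=\frac1{200(\kappa^2+n)},\quad T=\Big\lceil\frac{n+5}{\lambda}\Big\rceil .$$
Let $r$ be an odd integer of order $n+\log(1/\delta)$, with a sufficiently large constant.

**Probes.** Take dyadic intervals $I_i=[a_i,b_i]$ and a set $A\subseteq[d]$. Draw $X$ with independent coordinates as follows. For $i\in A$, the coordinate $X_i$ is $a_i$, $b_i$, or uniform on $I_i$, each with probability $1/3$. For $i\notin A$ it is $a_i$. With an independent copy $X'$, define for $i\in A$
$$Z_i=9|I_i|\big(\partial_if(X)-\partial_if(X')\big)\,\mathbf 1\{X_i=b_i,\ X_i'=a_i\}.$$
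Two gradients give one sample of all the $Z_i$.

> **Algorithm 1: Measure$(I_1,\dots,I_d)$**
>
> Start with $A=[d]$. For $l=0,\dots,3n-1$:
>
> 1. Set $\bar e=2\kappa2^{-l}$.
> 2. Form $r$ independent averages of $\lceil2200\kappa\rceil$ samples of $Z$.
> 3. For each $i\in A$ whose median average exceeds $\bar e/(4\kappa)$, set $w(I_i)=\bar e/|I_i|$ and remove $i$ from $A$.
>
> For the remaining $i$, set $w(I_i)=2\kappa8^{-n}/|I_i|$ and call $I_i$ *flat*.

> **Algorithm 2: Grid$(z)$**
>
> Start with $[0,1]$ in every coordinate. For depth $l=0,\dots,n$:
>
> 1. Measure all current intervals, one per coordinate in each call.
> 2. A current interval $I$ of coordinate $i$ becomes a *cell* if $l=n$, or if at least $M$ other current intervals with the same value of $w$ lie between $z_i$ and $I$.
> 3. Bisect the other intervals. Their halves are the current intervals of the next depth.
>
> Return the cells and a $C^1$ function $\psi(x)=\sum_i\psi_i(x_i)$ with $\psi_i''=16w(I)/|I|$ on each cell $I$.

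> **Algorithm 3: Grid-MD**
>
> Start with any $z\in C$ and repeat $n$ times:
>
> 1. Run Grid$(z)$ and set $x_1=z$.
> 2. For $t=1,\dots,T$, round each coordinate of $x_t$ to the nearest cell endpoint. Call the result $\tilde x_t$, and set
> $$x_{t+1}=\arg\min_{y\in C}\ \langle\nabla f(\tilde x_t),y\rangle+(1-\lambda)D_\psi(y,x_t)+\lambda D_\psi(y,\tilde x_t).$$
> 3. Replace $z$ by the average of the points $x_{t+1}$ with weights proportional to $(1-\lambda)^{T-t}$.

The update is coordinatewise. The small pull toward $\tilde x_t$ keeps the iterate from stalling in a cell whose steep part it has already passed.

**Note:** Estimating a matrix diagonal by random probes is classical (Bekas et al., 2007). Jambulapati et al. (2023) showed that scaling a matrix by its diagonal gives condition number at most $\kappa_*^2$. Lemmas 3.1 and 3.2 are nonlinear, nonsmooth counterparts of these two ideas.

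### 3.1. Analysis

Put $e_i=|I_i|\,\nu_i(I_i)$. The first lemma shows that probing all coordinates at once creates noise that does not grow with $d$.

**Lemma 3.1.** Suppose $e_j\le\bar e$ for all $j\in A$. For $i\in A$, the mean $c_i=\mathbb EZ_i$ lies in $[e_i/\kappa,e_i]$, and $\mathbb EZ_i^2\le68\,\bar e\,c_i$.

**Proof:** Let $Y$ and $Y'$ be $X$ and $X'$ without coordinate $i$. Define
$$\Phi(Y)=f(b_i,Y)-f(a_i,Y),$$
$$U(Y)=|I_i|\partial_if(b_i,Y)-\Phi(Y),\qquad V(Y)=\Phi(Y)-|I_i|\partial_if(a_i,Y).$$
Convexity gives $U,V\ge0$, and A2 gives $e_i/\kappa\le U+V\le e_i$.

The event in the definition of $Z_i$ has probability $1/9$ and is independent of $(Y,Y')$. On this event, $Z_i=9(\Phi(Y)-\Phi(Y')+U(Y)+V(Y'))$. Hence $c_i=\mathbb E[U+V]$ and
$$\mathbb EZ_i^2\le27\big(2\operatorname{Var}\Phi+\mathbb E[U^2+V^2]\big)\le27\big(2\operatorname{Var}\Phi+\bar ec_i\big).$$
It remains to prove
$$\operatorname{Var}\Phi\le\tfrac34\,\max_{j\in A}e_j\cdot\mathbb E[U+V].\tag{2}$$

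First let $f$ and $h$ be smooth, with $h_j''>0$. A variance is at most a quarter of the squared oscillation. For $j\in A\setminus\{i\}$, Cauchy–Schwarz therefore gives
$$\operatorname{Var}_j\Phi\le\frac14\Big(\int_{I_j}|\partial_j\Phi|\Big)^2\le\frac{\nu_j(I_j)}4\int_{I_j}\frac{(\partial_j\Phi)^2}{h_j''}\le\frac{3e_j}4\,\mathbb E_j\frac{(\partial_j\Phi)^2}{h_j''}.$$
The last step uses that $X_j$ is uniform with probability $1/3$.

With $H=\nabla^2f$ we have $\partial_j\Phi=\int_{I_i}H_{ij}(s,Y)\,ds$. Since $h_j''(Y_j)$ does not depend on $s$, Cauchy–Schwarz and Lemma 2.1 give
$$\sum_{j\ne i}\frac{(\partial_j\Phi)^2}{h_j''}\le|I_i|\int_{I_i}\sum_{j\neq i}\frac{H_{ij}^2}{h_j''}\,ds\le|I_i|\int_{I_i}H_{ii}\,ds=U+V.$$
The Efron–Stein inequality now yields (2).

In general, convolve $f$ and $h$ with a smooth product kernel of width $\sigma$, and add $\sigma\|x\|^2$ to $h$. This preserves the separability of $h$ and the convexity of $f$ and $h-f$, which is all that (2) used. As $\sigma\to0$, the gradients converge boundedly at every point of differentiability. The points $(a_i,Y)$ and $(b_i,Y)$ are almost surely such points, so (2) passes to the limit. □

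**Lemma 3.2.** With probability at least $1-\delta$, every interval $I$ measured during the algorithm satisfies $\nu_i(I)\le w(I)$. If $I$ is not flat, it also satisfies $w(I)\le8\kappa\,\nu_i(I)$.

**Proof:** We maintain the invariant $e_i\le\bar e$ for $i\in A$, which holds for $l=0$. Suppose $c_i\ge\bar e/(2\kappa)$ or $c_i\le\bar e/(8\kappa)$. By Lemma 3.1 and Chebyshev's inequality, an average of $s$ samples falls on the wrong side of $\bar e/(4\kappa)$ with probability at most $544\kappa/s<1/4$. The median does so with probability $e^{-\Omega(r)}$.

At each depth, Algorithm 2 bisects at most $2M(3n+1)+1$ intervals per coordinate. Indeed, $w$ takes at most $3n+1$ values, at most $M$ intervals of each value are bisected on each side of $z_i$, and at most one interval has $z_i$ in its interior. Thus Grid makes $O(\kappa n^2)$ calls to Measure, and there are $O(d\kappa n^4)$ tests in total. By a union bound, none of them errs, with probability at least $1-\delta$.

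In that case a removed coordinate has $\bar e/(8\kappa)<c_i\le e_i\le\bar e$. A retained coordinate has $e_i\le\kappa c_i<\bar e/2$, which restores the invariant. □

From now on we condition on this event. A coordinate has at most $2^n$ cells, so the values $w$ of its flat cells sum to at most $2\kappa2^{-n}\le\gamma/8$.

**Lemma 3.3.** If $I$ is a cell of coordinate $i$ and $y\in[0,1]$ satisfies $\operatorname{dist}(y,I)\le|I|$, then
$$w(I)\,|I|\le\frac{J_i(z_i,y)}{16\kappa}+\gamma .$$

**Proof:** If $I$ is flat or has depth $n$, then $w(I)|I|\le\gamma$. Otherwise there are $M$ non-overlapping intervals of length $|I|$ between $z_i$ and $I$, each of $\nu_i$-mass at least $w(I)/(8\kappa)$. At least $M-1$ of them lie between $z_i$ and $y$. The integral formula for $J_i$ gives
$$J_i(z_i,y)\ge\frac{w(I)|I|}{8\kappa}\sum_{j=1}^{M-1}\min(j-1,M-1-j)\ge\frac{w(I)|I|}{8\kappa}\cdot\frac{M^2}8\ge16\kappa\,w(I)|I|.\qquad\square$$

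**Lemma 3.4.** Let $x,y\in C$, and let $\tilde x$ be the rounding of $x$. Then
$$D_f(y,\tilde x)\le\tfrac12D_\psi(y,x)+\tfrac1{16}\big(\Delta(z)+\Delta(y)\big)+d\gamma,\tag{3}$$
$$\lambda D_\psi(u,\tilde x)\le D_f(u,\tilde x)+\tfrac1{16}\Delta(z)+d\gamma.\tag{4}$$

**Proof:** Fix $i$ and assume by symmetry that $y_i\ge\tilde x_i$. The segment $[\tilde x_i,y_i]$ consists of whole cells and at most one partial cell, which contains $y_i$. The partial cell contributes at most $w(I)|I|$ to $D_{h_i}(y_i,\tilde x_i)$.

A whole cell $I=[a,b]$ contributes at most $w(I)(y_i-a)$. Since $\tilde x_i$ is the endpoint nearest to $x_i$, the right half of $I$ lies in $[x_i,y_i]$. This half contributes
$$8w(I)\big(y_i-b+|I|/4\big)\ge2w(I)(y_i-a)$$
to $D_{\psi_i}(y_i,x_i)$. Summing over cells and coordinates, and applying Lemma 3.3 and (1), gives (3).

For (4), consider the cells that meet the open segment between $\tilde x_i$ and $u_i$. A cell at distance $s\ge|I|$ from $u_i$ lies entirely in the closed segment. It contributes $16w(I)(s+|I|/2)\le24w(I)s$ to $D_{\psi_i}(u_i,\tilde x_i)$, and at least $\nu_i(I)s$ to $D_{h_i}(u_i,\tilde x_i)$. By Lemma 3.2, these cells together contribute at most $192\kappa D_{h_i}(u_i,\tilde x_i)+3\gamma$.

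At each depth there are at most three other cells. Each contributes at most $32w(I)|I|$, and Lemma 3.3 applies to it with $y=u_i$. Using (1),
$$D_\psi(u,\tilde x)\le192\kappa^2D_f(u,\tilde x)+96(n+1)\big(\tfrac1{16}\Delta(z)+d\gamma\big)+3d\gamma .$$
Multiplying by $\lambda$ gives (4). □

**Theorem 3.1.** Let A1 and A2 hold, and let $0<\epsilon\le G$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Grid-MD returns a point $z$ with $\Delta(z)\le\epsilon$. The number of gradient evaluations is
$$O\Big(\kappa^2\log^5\frac{\kappa dG}{\epsilon\delta}\Big).$$

**Proof:** Consider one of the $n$ repetitions. Write $g_t=\nabla f(\tilde x_t)$ and $D_t=D_\psi(u,x_t)$. The objective that defines $x_{t+1}$ is $\psi$ plus an affine function. Its optimality condition therefore gives
$$\langle g_t,x_{t+1}-u\rangle\le(1-\lambda)D_t+\lambda D_\psi(u,\tilde x_t)-D_{t+1}-(1-\lambda)D_\psi(x_{t+1},x_t).$$
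We also have the identity
$$\Delta(x_{t+1})=\langle g_t,x_{t+1}-u\rangle+D_f(x_{t+1},\tilde x_t)-D_f(u,\tilde x_t).$$
Inserting (3) and (4), and using $1-\lambda\ge1/2$, we obtain
$$\tfrac{15}{16}\Delta(x_{t+1})\le(1-\lambda)D_t-D_{t+1}+\tfrac18\Delta(z)+2d\gamma .$$

Sum these inequalities with weights $(1-\lambda)^{T-t}$, whose total is at least $1$. By convexity, the new point $z^+$ satisfies
$$\tfrac{15}{16}\Delta(z^+)\le(1-\lambda)^TD_1+\tfrac18\Delta(z)+2d\gamma .$$
Lemma 3.2 gives $D_1\le16d(16\kappa^2+\gamma/8)\le18\cdot2^nd\gamma$, so $(1-\lambda)^TD_1\le d\gamma$. Hence $\Delta(z^+)\le\Delta(z)/4+4d\gamma$.

Initially $\Delta(z)\le d$. After $n$ repetitions, $\Delta(z)\le d4^{-n}+6d\gamma\le\epsilon/2$. Returning to the original box adds at most $\epsilon/4$.

Each repetition makes $O(\kappa n^2)$ calls to Measure, at $O(\kappa nr)$ gradients each, and takes $T$ descent steps. The total is $O(\kappa^2n^4r)$. □

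The theorem assumes no smoothness and no lower bound on the curvature, and its rate depends on $h$ only through $\kappa$. The method uses $\tilde O(d)$ arithmetic operations per gradient, amortized, and stores $\tilde O(\kappa d)$ numbers. If $\kappa$ is unknown, one can run it for $\kappa=1,2,4,\dots$ and keep the point with the best function value.

## 4. Limits of Per-Coordinate Adaptivity

The usual explanation of RMSProp assumes only that the Hessian is nearly diagonal at every point. We now show that this assumption supports nothing like Theorem 3.1.

Our lower bounds hold for all randomized algorithms and for every *local oracle*, meaning that the answer at $x$ depends only on $f$ in an arbitrarily small neighborhood of $x$. This includes values, gradients and Hessians. We use the standard technique of a random chain revealed one link at a time (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016; Carmon et al., 2020). The new part is the construction of chains with nearly diagonal curvature.

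**Lemma 4.1.** Let the description of a random function $f$ be revealed in stages, and let $f_t$ be a function determined by the first $t$ stages. Suppose the following holds for every $t\le T+1$ and every point $x$ determined by the first $t-1$ stages: with probability at least $1-\frac1{10(T+1)}$, we have $f=f_t$ near $x$ and $f(x)\ge-1/2$. Then, with probability at least $9/10$, any algorithm making $T$ queries outputs a point where $f\ge-1/2$.

**Proof:** Fix the coins of the algorithm, and count its output as query $T+1$. Simulate it by answering query $t$ from $f_t$. In this simulation, query $t$ is determined by the first $t-1$ stages. By a union bound, all $T+1$ events hold with probability at least $9/10$. The simulated run then coincides with the true run. □

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\zeta_R(x)=\zeta(\|x\|/R)$. Its gradient has norm $O(1/R)$, and its Hessian has norm $O(1/R^2)$.

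The remaining symbols are local to each construction. Given $\kappa>1$ and an integer $n$, set
$$r=\sqrt\kappa,\quad\alpha=\frac{r-1}{r+1},\quad N=4n,\quad a=\tfrac12N^{-1/\alpha},\quad B=4N^{2/(r-1)},\quad\ell_j=-\frac jn .$$
For $y\in(0,\infty)^n$ and $t\in[n]$, define
$$F_t(y)=\min_{\ell\in\mathbb R}\Big\{\ell+\frac1{N(r+1)}\sum_{j\le t}\frac{(\ell_j-\ell)_+^{\,r+1}}{y_j^{\,r-1}}\Big\},\qquad F=F_n .$$

**Lemma 4.2.** The function $F$ is $C^2$, and $F(\mathbf 1)\le-7/8$. If all $y_j\ge a/2$, then:

1. $\|\nabla F(y)\|_1\le B$.
2. $\tilde D/\kappa\preceq\nabla^2F(y)\preceq\tilde D$ for a diagonal matrix with $0\preceq\tilde D\preceq(2rB/a)I$.
3. If $y_t\le2a$, then $F(y)=F_t(y)\ge\ell_t-1/N$.
4. $-5-\frac1n\sum_jy_j\le F(y)\le0$.

**Proof:** Taking $\ell=-1$ gives the bound on $F(\mathbf 1)$, and taking $\ell=0$ gives $F\le0$.

At the minimizing $\ell$, write $s_j=(\ell_j-\ell)_+$ and $\pi_j=s_j^ry_j^{1-r}/N$. Stationarity says that $\sum_j\pi_j=1$. Thus some $s_j$ is positive, and the second derivative in $\ell$ is positive. By the implicit function theorem, $F$ is $C^2$. We also have
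$$s_j=(N\pi_j)^{1/r}y_j^{1-1/r},\qquad s_j/y_j\le(2N/a)^{1/r}\le B.\tag{5}$$
Since $|\partial_jF|\le\pi_js_j/y_j$, item 1 follows.

The $j$-th summand has second derivatives in $(y_j,y_j)$, $(y_j,\ell)$ and $(\ell,\ell)$ equal to
$$\tilde D_j=\frac{r(r-1)}{N(r+1)}\frac{s_j^{r+1}}{y_j^{r+1}},\qquad b_j=\frac{r-1}N\frac{s_j^r}{y_j^r},\qquad c_j=\frac rN\frac{s_j^{r-1}}{y_j^{r-1}}.$$
These satisfy $b_j^2=(1-1/\kappa)\tilde D_jc_j$. Eliminating $\ell$ gives $\nabla^2F=\tilde D-bb^\top/\sum_jc_j$. By Cauchy–Schwarz, the subtracted matrix is at most $(1-1/\kappa)\tilde D$. Finally, $\tilde D_j\le r\pi_js_j/y_j^2\le2rB/a$. This proves item 2.

For item 3, apply (5) to the minimizer defining $F_t$. It gives $s_t\le N^{1/r}(2a)^{1-1/r}=1/N$. At this minimizer $\ell\ge\ell_t-1/N$, so the omitted summands vanish. As they are nonnegative, $F=F_t\ge\ell$.

For item 4, Young's inequality in (5) gives $s_j\le N\pi_j+y_j$. Now average $F\ge\ell\ge-1-s_j$ over $j$. □

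**Theorem 4.1.** Let $\kappa>1$, let $T\ge2$ be an integer, and put
$$\alpha=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\chi=100\sqrt\kappa\,(16T)^{2/\alpha}.$$
For some $d=O(\chi^4)$ and $\mu>0$ there is a random $C^2$ function $f:\mathbb R^d\to\mathbb R$ with the following properties. It is pointwise $\kappa$-diagonal, and $\mu I\preceq\nabla^2f\preceq\chi\mu I$ everywhere. Any algorithm making $T$ queries outputs, with probability at least $9/10$, a point $x$ with $\Delta(x)\ge\Delta(0)/32$.

**Proof:** Take $n=4T$. Let $\omega$ be a convex $C^2$ function with $\omega(s)=a/2$ for $s\le-3a/4$ and $\omega(s)=a+s$ for $s\ge-a/4$, and with $\omega''\le4/a$. A triangular $\omega''$ achieves this. Then $0\le\omega'\le1$ and $a+s\le\omega(s)\le a+|s|$.

Draw distinct indices $\sigma_1,\dots,\sigma_n\in[d]$ uniformly at random. Put $y_j(x)=\omega(x_{\sigma_j})$ and
$$f(x)=\frac{\|x\|^2}{2N}+B\sum_{i=1}^d\big(\omega(x_i)-a-x_i\big)+\zeta_R(x)\,F(y(x)).$$

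*Curvature.* The function $F\circ y$ is $B$-Lipschitz, and $|F(y(0))|\le1$ by items 3 and 4. The terms of $\nabla^2f$ that contain derivatives of $\zeta_R$ therefore form a matrix $W$ of norm $O(B/R)$. Choose $R=O(BN/\alpha)$ so that $\|W\|\le\alpha/(2N)$ and $R\ge\sqrt n$.

Let $\Omega$ be the Jacobian of $y$. Then
$$\nabla^2f=\tfrac1NI+W+P+\zeta_R\,\Omega^\top\nabla^2F\,\Omega .$$
Here $P$ is diagonal, with entries $B\omega''(x_i)$, or $(B+\zeta_R\partial_jF)\omega''(x_i)$ when $i=\sigma_j$. Since $-B\le\partial_jF\le0$, these entries lie in $[0,4B/a]$. The matrix
$$D(x)=\tfrac{1+\alpha/2}NI+P+\zeta_R\,\Omega^\top\tilde D\,\Omega$$
is diagonal. By item 2 and $\frac{1+\alpha/2}{1-\alpha/2}\le r\le\kappa$, we have $D(x)/\kappa\preceq\nabla^2f\preceq D(x)$.

We may take $\mu=1/(2N)$. Since $B/a=8N^{2/\alpha-1}$, the entries of $D(x)$ are at most $2/N+(4+2r)B/a\le50rN^{2/\alpha-1}=\chi\mu$.

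*Values.* Setting $x_{\sigma_j}=1-a$ for all $j$ and the other coordinates to zero shows that $\min f\le\frac18-\frac78=-\frac34$. Item 4 and $|s|-s^2/8\le2$ give $f\ge-8$. As $f(0)\le0$, we get $\Delta(0)\le8$.

*Information.* Stage $t$ reveals $\sigma_t$, and $f_t$ is $f$ with $F$ replaced by $F_t$. Let $x$ be determined by $\sigma_1,\dots,\sigma_{t-1}$, where $t\le T+1$. If $\|x\|>2R$, then $f=f_t\ge0$ near $x$.

Otherwise at most $4R^2/a^2$ coordinates of $x$ have modulus at least $a$. Choose $d=n+\lceil40nR^2/a^2\rceil$. Then $|x_{\sigma_t}|<a$ with probability at least $1-1/(10n)$. In that case item 3 gives $f=f_t$ near $x$, and $f(x)\ge\ell_t-1/N\ge-1/2$.

By Lemma 4.1, the output has $\Delta\ge1/4$ with probability at least $9/10$. Finally, $R/a=O(\chi/\alpha)$, $n\le\chi$ and $\alpha^{-2}\le\chi$, so $d=O(\chi^4)$. □

For each fixed $\kappa>1$, the lower bound is polynomial in both $\chi$ and $d$. The minimizer has norm $O(\sqrt T)$, so the instances satisfy A1 with polynomial $G$ after restriction to a box. Theorem 3.1 therefore has no analogue for pointwise diagonal functions.

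For $\kappa=\log^2\chi$, the bound is $\Omega(\sqrt{\chi/\log\chi})$. Nesterov's method needs $O(\sqrt\chi)$ gradients for a constant-factor reduction and uses no diagonal structure (Nesterov, 2004). In this regime, no adaptive method improves on it by more than a factor $O(\sqrt{\log\chi})$ in the worst case.

### 4.1. The price of unknown separable curvature

We return to A2 and show that the rate of Theorem 2.1 cannot be matched when $h$ is unknown. Dragomir et al. (2022) proved that mirror descent cannot be accelerated for a general known reference function. We recall that a version for the entropy has been announced by Aguirre and Ostrovskii; we could not consult it and do not use it. Our bound is of a different kind, since it exceeds the mirror descent rate.

The chain has $k^2$ links. Each link is now a block of coordinates, and passing it takes about $k$ queries. For an integer $k\ge4$, set
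$$n=k^2,\quad a=\frac1{4n},\quad\Lambda=\log\Big(1+\frac1a\Big),\quad\beta=\frac a{416\Lambda kn},\quad\rho=\frac1{8n\Lambda},\quad\ell_j=-\frac jn .$$
Let $\varphi(s)=0$ for $s\le0$ and $\varphi'(s)=\log(1+s/a)$ for $s\ge0$. On $[0,1]$ we have $\varphi\le\Lambda$, $\varphi'(s)\le2\Lambda s/(s+a)$ and $\varphi''(s)=1/(s+a)$.

For $s,\tau\in[0,1]$, put $\Psi(s,\tau)=\int_1^2\varphi(s-c\tau)\,dc$. This function is jointly convex, $\Psi(s,0)=\varphi(s)$ and $\Psi(1,1)=0$. Moreover,
$$\Psi(s,\tau)\ge\varphi(s)-2\tau\varphi'(s),\qquad\partial_s^2\Psi\le8\Lambda\varphi''(s).\tag{6}$$
The first bound is convexity. For the second, if $s\ge4\tau$ then $s-c\tau\ge s/2$. Otherwise $\partial_s^2\Psi\le\min(1/a,\Lambda/\tau)\le4\Lambda/\max(a,s)$.

A **block** consists of disjoint sets of coordinates $S_1,\dots,S_k$, each of size $M$, and $U$, of size $kM$. For $x\in C$, let $y_l$, $p$ and $m$ be the means of $x$ over $S_l$, over $U$, and over the whole block. Put $y_0=0$ and $Y=\max(p,y_1,\dots,y_k)$, so that $m\le Y$. For $z\ge0$, define
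$$Q=k\sum_{l=1}^k\big(|y_l-y_{l-1}|-\beta\big)_+^2,\qquad E=\sqrt{100Q+z^2},\qquad v=z+E-8m-\beta,$$
$$V(x,z)=4\Lambda\max_{0\le\pi\le1}\big\{\pi v-\tfrac12\pi^2(m+a)\big\}.$$
Call the block *balanced* at $x$ if $p\le\max_ly_l+\beta$.

**Lemma 4.3.**

1. $V$ is jointly convex, nonnegative and nondecreasing in $z$. It vanishes if $Q=0$ and $z\le4m$.
2. If the block is balanced, then $\partial_zV\ge4\Lambda\min\big(1,\frac{z+Y}{Y+a}\big)-\frac1{8n}$.
3. For fixed $z$, $V$ has a Lipschitz gradient. Along any line with direction $\dot x$, its second derivative is almost everywhere at most
$$\frac{O(\Lambda)}{kM}\Big(\sum_{i\in U}\varphi''(x_i)\dot x_i^2+n\sum_{i\in S_1\cup\dots\cup S_k}\varphi''(x_i)\dot x_i^2\Big).$$

**Proof:** $E$ is the Euclidean norm of a vector of nonnegative convex functions. Hence $v$ is convex, and item 1 follows. Cauchy–Schwarz gives
$$\sqrt Q\ge\max_ly_l-k\beta.\tag{7}$$
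Write $w=m+a$. The maximum in $V$ is attained at $\pi=\min(1,v_+/w)$, and $\partial_zV\ge4\Lambda\pi$. For a balanced block, (7) gives $v\ge z+Y-13k\beta$. Since $w\le Y+a$ and $52\Lambda k\beta/a=1/(8n)$, item 2 follows.

For item 3, the only singularity of $v$ is at $E=0$, and $V$ vanishes when $E\le\beta/2$. So the gradient is Lipschitz. Let dots denote derivatives along the line, and put $q=4k\sum_l\dot y_l^2$. Then $\ddot Q\le2q$, so $E\ddot E+\dot E^2\le100q$, and both terms on the left are nonnegative. Direct differentiation gives
$$\frac{\ddot V}{4\Lambda}=\pi\ddot E+\mathbf 1\{0<v<w\}\,\frac{\big(\dot E-(8+\pi)\dot m\big)^2}{w}.$$
We have $\pi\le\min(1,2E/w)$, and $v<w$ implies $E\le9w$. Therefore $\ddot V\le O(\Lambda)(q+\dot m^2)/\max(E,w)$.

By (7) and $p\le2m$, we have $Y+a\le3\max(E,w)$. Also $\dot m^2\le\dot p^2+\sum_l\dot y_l^2$. Thus
$$\ddot V\le O(\Lambda)\Big(\frac{\dot p^2}{p+a}+k\sum_l\frac{\dot y_l^2}{y_l+a}\Big).$$
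By Cauchy–Schwarz, each fraction is at most the mean of $\dot x_i^2/(x_i+a)$ over the corresponding set. □

**Theorem 4.2.** For every $k\ge4$ there is a random function satisfying A1 and A2 with $\kappa=O(k^2\log^2k)$, and with $d$ and $G$ polynomial in $k$, for which the following holds. Any algorithm making at most $k^3/4$ queries outputs, with probability at least $9/10$, a point with $\Delta\ge1/4$. In particular, $\Omega(\kappa^{3/2}/\log^3\kappa)$ queries are necessary.

**Proof:** Draw $n$ disjoint blocks in $[d]$ uniformly at random. Denote the set $U$ and the function $V$ of block $j$ by $U_j$ and $V_j$. Define
$$F(x)=\min_{\substack{\ell\in[-1,0]\\ \tau\in[0,1]^n}}\Big\{\ell+\sum_{j=1}^n\Big[V_j\big(x,\tau_j+(\ell_j-\ell)_+\big)+\frac{\tau_j}{8n}+\sum_{i\in U_j}\frac{\Psi(x_i,\tau_j)-\varphi(x_i)}{kM}\Big]\Big\},$$
$$f(x)=\frac{1+\rho}{kM}\sum_{i=1}^d\varphi(x_i)+\zeta_R(x)F(x).$$

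*Curvature.* Let $b_i=1$ on $\bigcup_jU_j$ and $b_i=n$ elsewhere. Put $\bar h(x)=\sum_ib_i\varphi(x_i)/(kM)$.

Adding $\sum_j\sum_{i\in U_j}\varphi(x_i)/(kM)$ to $F$ gives a partial minimum of a jointly convex function, which is convex. By (6) and Lemma 4.3, for a suitable constant $c$ the function $c\Lambda\bar h-F$ is a supremum of convex functions, so it is convex too. Hence $\nabla F$ is Lipschitz, and it suffices to bound Hessians almost everywhere.

Both $|F|$ and $\|\nabla F\|$ are bounded by a polynomial in $k$ and $M$, independently of $d$. So for a polynomial $R\ge\sqrt{nkM}$, the terms of $\nabla^2f$ containing derivatives of $\zeta_R$ have norm at most $\rho/(4kM)$. The remaining terms dominate the diagonal matrix with entries $\rho\varphi''(x_i)/(kM)$ on $\bigcup_jU_j$ and $\varphi''(x_i)/(kM)$ elsewhere. Since $\varphi''\ge1/2$ and $\rho n\le1$,
$$\tfrac\rho2\nabla^2\bar h\preceq\nabla^2f\preceq O(\Lambda)\nabla^2\bar h .$$
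Thus A2 holds with $\kappa=O(\Lambda/\rho)=O(k^2\log^2k)$, and A1 holds with $G$ polynomial in $k$ and $M$.

*Values.* Let $x$ be the indicator vector of $\bigcup_jU_j$, and take $\ell=-1$ and all $\tau_j=1$. Every block then has $Q=0$, $m=1/2$ and $z\le2$, so $V_j=0$. This gives $\min f\le n\rho\varphi(1)-1+\frac18\le-\frac34$.

Now suppose that block $j$ is balanced at a point $x$. By (6) and the concavity of $\varphi'$, raising $\tau_j$ from $0$ lowers the sum over $U_j$ by at most $2\tau_j\varphi'(p)\le4\Lambda\tau_jY/(Y+a)$. By item 2 of Lemma 4.3, the other two terms rise by at least as much. So $\tau_j=0$ is optimal for every $\ell$.

The same item gives $\partial_zV_j>1$ for $z\ge a$. Hence the minimizing $\ell$ is at least $\ell_j-a$. Since $V$ and $\Psi$ are nonnegative, it follows that
$$f(x)\ge\ell_j-a.\tag{8}$$

*Information.* Order the stages lexicographically as $(j,i)$, with $j\in[n]$ and $0\le i\le k$. Stage $(j,0)$ reveals the set of all coordinates of block $j$. For $i\ge1$, stage $(j,i)$ reveals its set $S_i$.

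Let $x$ be determined by the stages before $(j,i)$. If $\|x\|>2R$, then $f(x)\geq 0$, and near $x$ the function $f$ does not depend on the blocks. Otherwise consider these two conditions:

- (a) The coordinates of $x$ are below $\beta$ on all blocks after $j$, and also on block $j$ if $i=0$.
- (b) If $i\ge1$, the means $y_i,\dots,y_k,p$ of block $j$ differ pairwise by less than $\beta$.

At most $4R^2/\beta^2$ coordinates reach $\beta$, so (a) fails with probability at most $8nkMR^2/(\beta^2(d-2nkM))$. The mean of at least $M$ numbers sampled without replacement from a population in $[0,1]$ deviates from its expectation by $\beta/2$ or more with probability at most $2e^{-M\beta^2/2}$ (Hoeffding, 1963). So (b) fails with probability at most $2(k+1)e^{-M\beta^2/2}$. Choosing first $M$, then $R$, then $d$, all polynomial in $k$, makes the total at most $1/(10k^3)$.

Conditions (a) and (b) persist in a neighborhood of $x$. There, blocks $j,\dots,n$ are balanced. We may therefore restrict the minimum to $\tau_j=\dots=\tau_n=0$ and $\ell\ge\ell_j-a$. The blocks after $j$ then have $Q=z=0$ and contribute nothing. In block $j$, only the first $i$ terms of $Q$ can be nonzero. The resulting formula for $f$ is determined by the stages up to $(j,i)$.

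The first $k^3/4+1$ stages have $j\le n/4+1$, so (8) gives $f(x)\ge-1/2$. Lemma 4.1 completes the proof. □

On these instances, Theorem 2.1 gives the same accuracy in $O(\kappa\log\kappa)$ steps when $h$ is known. Learning the curvature thus costs an extra factor of at least $\tilde\Omega(\sqrt\kappa)$. By Theorem 3.1, it costs at most $\tilde O(\kappa)$ relative to that rate.

## 5. Conclusion

Changing curvature can be learned from gradients when it is, up to a bounded factor, a function of the corresponding coordinate. The cost is then polylogarithmic in the dimension and the accuracy, even without smoothness. A Hessian that is merely close to diagonal at every point gives no such guarantee to any algorithm. An explanation of RMSProp as a tracker of the Hessian diagonal therefore needs an assumption on how that diagonal varies. It remains open to determine the exponent of $\kappa$ between $3/2$ and $2$, and to extend Theorem 3.1 to stochastic gradients.
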